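# How Many Secant Pairs Are Needed to Exploit an Unknown Incomplete Factorization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a non-symmetric $n\times n$ matrix $A$ be accessible only through products $As$. Suppose that, on a given sparsity pattern, there exists an incomplete factorization $LU$ whose Richardson iteration contracts by a factor $\rho$. Its entries are unknown. We show that the number of products needed to solve $Ax=b$ in exact arithmetic depends drastically on what is contracted.

If *residuals* are contracted, the pattern has boundedly many entries per row, and $\rho$ is below a small constant, then a randomized sparse secant method needs $1+(n\rho^2)^{1/3}$ products, up to logarithmic factors, and polynomially many operations. If *errors* are contracted, every method needs at least $c\sqrt n/\log^2 n$ products to halve the residual in the worst case. This holds for zero-fill factors on the five-point grid and every $0<\rho\le 1/2$, on matrices of condition number $(n/\rho)^{O(\log n)}$. For $\rho=1/n$ and such condition numbers, the two costs are polylogarithmic and $n^{1/2+o(1)}$, respectively.

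**Key Words:** non-symmetric linear system, sparse secant method, incomplete factorization, matrix–vector complexity.

**AMS(MOS) Subject Classifications:** 65F08, 65F10, 65F50, 68Q17

**Contents**

1. Introduction
2. The Incomplete Factorization
3. Secant Methods for Linear Problems
4. A Least Squares Secant Method
5. Convergence Analysis
6. Worst Case Examples
7. Conclusion

## 1. Introduction

We consider a linear system

$$Ax=b \tag{1.1}$$

with a nonsingular, non-symmetric matrix $A\in\mathbb R^{n\times n}$. WALTER [1], building on the sparse update of SCHUBERT [2], proposed to improve an incomplete factorization $LU$ during the iteration, without renumbering and without fill-in. His update uses $A$ only through secant pairs $(s,As)$. It therefore also applies when $A$ is a dense operator whose entries are not available, and this is the setting studied here.

The convergence result of [1] assumes that all iterated factors stay close to the exact ones. The hope behind the method is stronger: if the pattern *contains* a good factorization, secant pairs should allow us to profit from it. We determine how far this is true. There are two natural meanings of "good":

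$$\text{(R)}\quad \|I-A(LU)^{-1}\|\le\rho,\qquad\qquad \text{(E)}\quad \|I-(LU)^{-1}A\|\le\rho .$$

Under (R) the Richardson iteration contracts residuals, and under (E) it contracts errors. The analysis in [1] estimates the matrix in (E), from a smallness assumption that implies both conditions.

Let $\kappa$ bound the condition number of $A$, and let $\tilde O$ hide powers of $\log(n\kappa/\varepsilon)$, where $\varepsilon$ is the required accuracy. For zero-fill factors on the five-point grid we prove the following bounds on the number of products.

| Hypothesis | Access | Products | Restriction | Result |
|---|---|---|---|---|
| (R) | $A$ | $\tilde O(1+(n\rho^2)^{1/3})$ | $\rho\le 1/1600$ | Theorem 5 |
| (E) | $A,A^*$ | $\tilde O(1+(n\rho^2)^{1/3})$ | $\rho\le 1/1600$ | Corollary 6 |
| (E) | $A$ | $\Omega(\sqrt n/\log^2n)$ | $\kappa=(n/\rho)^{O(\log n)}$ | Theorem 8 |
| (E) | $A$ | $\Omega(n^{1/6})$ | $\kappa,\ 1/\varepsilon=(n/\rho)^{O(1)}$ | Theorem 9 |

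Theorems 5 and 8 are the main results. The lower bounds hold for all $0<\rho\le1/2$ and for all randomized adaptive methods. A short counting argument shows that the exponent $1/2$ cannot be raised (Proposition 10).

Without structural information, Broyden's method terminates within $2n$ steps unless it breaks down [3]. DEREZIŃSKI/EPPERLY/MEYER [4] proved that $n/2$ products are necessary without the transpose; see also [5]. Their examples are dense orthogonal matrices.

A nearly best Frobenius norm approximation with $d$ entries per row can be found from $O(d)$ products [6], but it need not be a useful preconditioner. For approximation from a general finite family $\mathcal F$, AMSEL et al. [7] showed that about $\sqrt{\log|\mathcal F|}$ products with $A$ and $A^*$ suffice, while order $\log|\mathcal F|$ may be necessary with $A$ alone. That lower bound hides a matrix of rank one, which does not delay a linear solver. JAMBULAPATI et al. [8] recover structured preconditioners from few products in the symmetric positive definite case. We know of no published transpose-free bound $o(n)$ under (R) with logarithmic dependence on $\kappa$, and of no published lower bound for solving (1.1) under (E) with a bounded stencil.

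Several tools are borrowed. The row-wise fit on Gaussian vectors is that of [6]. Building each preconditioner from the errors left by its predecessors is the idea of adaptive filtering [9] and bootstrap multigrid [10]. The reweighting in Section 4.2 is adapted from CHRISTIANO et al. [11] and ENE/VLADU [12]. The new ingredients are the local trust region of Lemma 3 and the nested masking construction of Section 6.

Section 2 fixes the patterns and describes a special triangular factor. Section 3 defines the class of methods. The algorithm is derived in Section 4 and analyzed in Section 5. Section 6 contains the lower bounds.

We write $M^*$ for the transpose, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. A *standard Gaussian* matrix has independent $N(0,1)$ entries.

## 2. The Incomplete Factorization

A pattern is given by index sets $J_i\subset\{1,\dots,n\}$ with $i\in J_i$ and $|J_i|\le d$. Put

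$$SP:=\{M:\ M_{ij}=0\ \text{for } j\notin J_i\},$$

and let $P_i$ be the restriction of a vector to $J_i$. For an incomplete factorization, $SP$ is the pattern of the *product* $LU$. Our upper bounds only need a nonsingular $B\in SP$ in place of $LU$ in (R) or (E).

On the lexicographically ordered $N\times N$ grid, $n=N^2$, a *five-point lower factor* couples the node $(x,y)$ only to itself, to $(x-1,y)$ and to $(x,y-1)$. Upper factors are the transposes of these. Their products have at most $d=7$ entries per row and column.

A five-point factor can store a dense matrix. We use the linear version of the classical crossover for planar circuits [13].

**Lemma 1** *Let $W\in\mathbb R^{m'\times m}$ have rows $w_i^*$. On a rectangle of width $3m'$ and height $3m$ there are five-point lower factors $D$ and $Q$ with the following properties. $D$ has unit diagonal and does not depend on $W$, $Q$ has zero diagonal, and*

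$$\|D\|\le3,\qquad \|D^{-1}\|\le 9mm',\qquad \|Q\|\le\max|W_{il}|.$$

*There are an injection $\mathrm{In}$ of $\mathbb R^m$ into nodes of the left side, a restriction $\mathrm{Out}$ to $m'$ nodes of the top side, and restrictions $\mathrm{Tap}_1,\dots,\mathrm{Tap}_{m'}$ to disjoint sets of $m$ nodes, such that*

$$\begin{gathered}\mathrm{Tap}_iD^{-1}\mathrm{In}=I,\qquad \mathrm{Out}\,D^{-1}\mathrm{In}=0,\qquad \mathrm{Tap}_iD^{-1}Q=0,\\ QD^{-1}Q=0,\qquad e_i^*\,\mathrm{Out}\,D^{-1}Q=w_i^*\,\mathrm{Tap}_i .\end{gathered}\tag{2.1}$$

**Proof.** Divide the rectangle into $3\times3$ cells with local coordinates in $\{0,1,2\}^2$. In the cell in column $i$ and row $l$, let the system $(D-Q)z=y$ read

$$\begin{aligned}
z_{01}&=y_{01}+z_{21}^{\rm left}, & z_{10}&=y_{10}+z_{12}^{\rm below},\\
z_{02}&=y_{02}+z_{01}, & z_{20}&=y_{20}+z_{10},\\
z_{11}&=y_{11}+z_{01}+z_{10}, & z_{21}&=y_{21}+z_{11}-z_{20},\\
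z_{12}&=y_{12}+z_{11}-z_{02}+W_{il}z_{02},
\end{aligned}$$

together with $z_{00}=y_{00}$ and $z_{22}=y_{22}$. Terms from missing neighbouring cells are omitted. The matrix $Q$ consists of the entries $W_{il}$, at most one per row and column. Substitution gives

$$z_{21}=z_{01}+(y_{21}+y_{11}-y_{20}),\qquad z_{12}=z_{10}+W_{il}z_{02}+(y_{12}+y_{11}-y_{02}).$$

So for $W=0$ the horizontal and vertical signals cross without interaction, and all entries of $D^{-1}$ are $0$ or $\pm1$. The absolute row and column sums of $D$ are at most $3$. This proves the norm bounds.

Let $\mathrm{In}$ use the nodes $01$ of the leftmost cells, $\mathrm{Out}$ the nodes $12$ of the top cells, and $\mathrm{Tap}_i$ the nodes $02$ of the $i$-th column of cells. Under $D^{-1}$, an input is copied to every node $02$ of its row and reaches no node $12$. The range of $Q$ is supported on the nodes $12$. A source at such a node reaches the output of its own column only, and no node $02$. This gives (2.1). ■

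## 3. Secant Methods for Linear Problems

By a *method with $q$ products* we mean a measurable, possibly randomized rule that chooses $s_1,\dots,s_q$ one after another, receives $As_t$ after each choice, and returns a vector $x$. It knows $b$, the pattern, $\rho$ and $\kappa$, but nothing else about $A$. Arithmetic is exact, and in the lower bounds neither work nor storage is limited.

The class contains the iterations of Broyden, Schubert and Walter, when their starting matrices use no further information on $A$. It also contains every transpose-free Krylov method whose preconditioners are built from secant pairs.

We use two known facts. The first is [14, Theorem II.13]. The second follows by induction from rotation invariance.

**Lemma 2** *a) Let $G$ be a $k\times m$ standard Gaussian matrix, $k\le m$, and let $\tau>0$. Each of the events*

$$\sigma_{\min}(G)<\sqrt m-\sqrt k-\tau,\qquad \sigma_{\max}(G)>\sqrt m+\sqrt k+\tau$$

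*has probability at most $e^{-\tau^2/2}$.*

*b) Let $g$ be a standard Gaussian vector. Suppose that values $v_1^*g,v_2^*g,\dots$ are observed, each $v_t$ being a function of the earlier values and of data independent of $g$. Given these data and the first $t$ values, the component of $g$ orthogonal to $v_1,\dots,v_t$ is standard Gaussian on that subspace.*

Let $G\in\mathbb R^{n\times m}$ have independent $N(0,1/m)$ entries, with $m\ge64d$. Take $\tau=\sqrt m/8$ in a). It follows that any fixed space of row vectors of dimension at most $d$ satisfies

$$\tfrac12\|u\|^2\le\|uG\|^2\le2\|u\|^2\quad\text{for all } u \text{ in the space}, \tag{3.1}$$

except with probability $2e^{-m/128}$.

## 4. A Least Squares Secant Method

In this section we assume (R) for some $B\in SP$, that is,

$$\|(A-B)s\|\le\rho\|Bs\|\quad\text{for all }s,\qquad\text{and we assume}\quad 0<\alpha:=\rho\sqrt d\le\tfrac1{600}. \tag{4.1}$$

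The method builds a sequence of Richardson steps, one per *stage*. Let $Z$ be the error propagation matrix of the steps built so far. Initially $Z=I$. This matrix is never formed, and it will remain nonsingular.

A *batch* is a block of secant pairs

$$S=ZG,\qquad Y=AS,$$

with a new independent $G$ as in (3.1). The aim of a stage is to halve $\mu:=\|AZ\|_F$.

### 4.1 The fit

Draw a batch and compute, row by row,

$$M:=\operatorname*{argmin}_{M\in SP}\|Y-MS\|_F .$$

The step $M^{-1}r$ cannot be trusted. The matrix $M$ may be singular, and it is reliable only on vectors that locally resemble the columns of $S$. To measure this resemblance, put

$$C_i:=P_iSS^*P_i^*,\qquad F_i:=(2d)^{-1/2}C_i^{-1/2}P_i,\qquad \hat\mu:=\|Y\|_F .$$

For $X\in\mathbb R^{n\times n}$ define

$$c_0(X):=\frac{\|MX-AZ\|_F^2}{(8\alpha\hat\mu)^2},\qquad c_i(X):=\|F_iX\|_F^2\quad(1\le i\le n). \tag{4.2}$$

We call the batch *faithful* if (3.1) holds for the row spaces of all $P_iZ$, for each row of $AZ$, and for each row of $(A-B)Z$.

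**Lemma 3** *Let the batch be faithful. Then $c_i(Z)\le1$ for $0\le i\le n$. Moreover, every $X$ with $c_i(X)\le(50\alpha)^{-2}$ for $0\le i\le n$ satisfies*

$$\|AZ-AX\|_F\le0.4\,\mu .$$

**Proof.** Faithfulness gives $\mu^2/2\le\hat\mu^2\le2\mu^2$ and $C_i\succeq\frac12P_iZZ^*P_i^*$. The latter shows that $C_i$ is positive definite and that $c_i(Z)\le1$ for $i\ge1$.

Put $\nu_i:=\|e_i^*(A-B)Z\|^2$. By (4.1),

$$\sum_i\nu_i\le\frac{\rho^2}{(1-\rho)^2}\,\mu^2\le2\rho^2\mu^2 .$$

The row $e_i^*BS$ lies in the row space of $P_iS$. Hence $e_i^*(M-B)S$ is the orthogonal projection of $e_i^*(A-B)S$ onto that space, and its squared norm is at most $2\nu_i$. The Cauchy–Schwarz inequality in the metric $C_i$ yields

$$|e_i^*(M-B)s|^2\le 4d\,\nu_i\|F_is\|^2\quad\text{for all } s .$$

Summing over $i$ and over the columns of $X$, we get

$$\|(M-B)X\|_F\le3\alpha\mu\,\max_{i\ge1}c_i(X)^{1/2}. \tag{4.3}$$

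For $X=Z$ this gives $\|(M-A)Z\|_F\le(3+\sqrt2)\alpha\mu\le8\alpha\hat\mu$, so $c_0(Z)\le1$.

Now let $X$ be as in the statement. By (4.2) and (4.3),

$$\|AZ-BX\|_F\le\frac{12\alpha\mu+3\alpha\mu}{50\alpha}=0.3\,\mu .$$

Finally, $\|(B-A)X\|_F\le\rho\|BX\|_F\le1.3\rho\mu\le0.1\mu$. ■

The numbers $\nu_i$ are unknown and may be concentrated in a few rows. This is why the lemma imposes a bound in every row.

### 4.2 The step

We need a matrix $H$ for which $X=HAZ$ meets the bounds of Lemma 3. For positive weights $\pi=(\pi_0,\dots,\pi_n)$ define

$$H_\pi r:=\operatorname*{argmin}_s\ \Big(\pi_0\frac{\|Ms-r\|^2}{(8\alpha\hat\mu)^2}+\sum_{i=1}^n\pi_i\|F_is\|^2\Big). \tag{4.4}$$

The normal matrix of this problem is positive definite and has the pattern $\bigcup_iJ_i\times J_i$. The map $H_\pi$ is linear, and applying it requires no product with $A$. Column by column, $X_\pi:=H_\pi AZ$ minimizes $\sum_i\pi_ic_i(X)$.

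Set

$$\lambda:=(n\alpha^2)^{1/3},\qquad \omega:=n/\lambda,\qquad \ell:=\log_2(4n),\qquad p:=\lceil600\,\ell\lambda\rceil .$$

Then $\omega\ge1$ and $\alpha\sqrt\omega=\lambda$. Start with all $\pi_i=1$, and repeat the following *pass* until $p$ matrices have been accepted.

a) Draw a new batch $(S',Y')$ and compute
$$\hat c_0:=\frac{\|MH_\pi Y'-Y'\|_F^2}{(8\alpha\hat\mu)^2},\qquad \hat c_i:=\|F_iH_\pi Y'\|_F^2\quad(i\ge1).$$

b) Accept $H_\pi$ if $\max_i\hat c_i\le16\omega$.

c) For every $i$ with $\hat c_i\ge16$, replace $\pi_i$ by $\pi_i\hat c_i/8$.

Let $H$ be the mean of the accepted matrices. The batch in a) is called *faithful* if (3.1) holds for the row spaces of all $F_iX_\pi$ and for each row of $MX_\pi-AZ$. In that case $\frac12c_i(X_\pi)\le\hat c_i\le2c_i(X_\pi)$.

**Lemma 4** *If all batches of the stage are faithful, there are at most $2p$ passes, and $c_i(HAZ)\le(50\alpha)^{-2}$ for $0\le i\le n$.*

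**Proof.** Put $\mathcal E(\pi):=\min_X\sum_i\pi_ic_i(X)$ and $|\pi|:=\sum_i\pi_i$. The choice $X=Z$ and Lemma 3 show that $\mathcal E(\pi)\le|\pi|$.

Write $c_i(X)=\|f_i(X)\|_F^2$ with $f_i$ affine. Since $X_\pi$ is optimal,

$$\sum_i\pi_i\langle f_i(X_\pi),f_i(X)\rangle=\mathcal E(\pi)\quad\text{for all }X .$$

Let $\pi'$ be the weights after step c). Sum the inequalities

$$\pi_i'\|f_i(X)\|_F^2\ge2\pi_i\langle f_i(X_\pi),f_i(X)\rangle-\frac{\pi_i^2}{\pi_i'}\|f_i(X_\pi)\|_F^2$$

and minimize over $X$. This gives

$$\mathcal E(\pi')-\mathcal E(\pi)\ge\sum_i\pi_i\Big(1-\frac{\pi_i}{\pi_i'}\Big)c_i(X_\pi)\ge\sum_{\hat c_i\ge16}\frac{\pi_i\hat c_i}{4}\ge2(|\pi'|-|\pi|).$$

Summation over the passes shows that $|\pi|\ge\mathcal E(\pi)\ge2(|\pi|-n-1)$ at all times. Hence $|\pi|\le2(n+1)$, and the total increase of the weights is at most $2n$.

A pass without acceptance increases some weight by at least $2\omega-1\ge\omega$. So there are at most $2n/\omega=2\lambda\le p$ such passes.

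Every change at least doubles a weight, so each $\pi_i$ changes at most $\ell$ times. In an accepted pass we have $c_i(X_\pi)\le32\omega$, and even $c_i(X_\pi)\le32$ if $\pi_i$ does not change. Since $c_i^{1/2}$ is convex,

$$c_i(HAZ)^{1/2}\le6+\frac{6\ell\sqrt\omega}{p}\le6+\frac1{100\alpha}\le\frac1{50\alpha}.\qquad■$$

To finish the stage, draw $t$ uniformly from $[0.9,1]$ and append the step

$$x\leftarrow x+tH(b-Ax). \tag{4.5}$$

This replaces $Z$ by $(I-tHA)Z$. The polynomial $\det(I-tHA)$ equals $1$ at $t=0$, so the new $Z$ is almost surely nonsingular.

## 5. Convergence Analysis

**Theorem 5** *Let $n\ge2$, $\operatorname{cond}(A)\le\kappa$ and $0<\delta\le1/2$, and put $\Lambda:=\log(n\kappa/\delta)$. Assume that some nonsingular $B\in SP$ satisfies $\|I-AB^{-1}\|\le\rho$, where $0<\rho\le1/(600\sqrt d)$. The method of Section 4 constructs a cycle of $O(\Lambda)$ Richardson steps from*

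$$O\Big(\big(1+(dn\rho^2)^{1/3}\big)(d+\Lambda)\Lambda^3\Big) \tag{5.1}$$

*products with $A$. With probability at least $1-\delta$ the following holds for all $b$ and all $\varepsilon\in(0,1)$. Repeating the cycle from $x=0$ gives relative error and relative residual at most $\varepsilon$ after $O(\Lambda+\log(1/\varepsilon))$ further products. The remaining work is polynomial in $n$, $\Lambda$ and $\log(1/\varepsilon)$.*

**Proof.** Run $T:=\lceil2\log_2(2\sqrt n\,\kappa)\rceil$ stages, and abort if a stage needs more than $2p$ passes. Each batch has to satisfy (3.1) for at most $3n$ spaces, all of which are fixed before it is drawn. So all batches are faithful except with probability

$$6nT(2p+1)e^{-m/128}.$$

This is at most $\delta$ for a suitable $m=O(d+\Lambda)$.

In that case Lemmas 3 and 4 give, at every stage,

$$\|A(I-tHA)Z\|_F\le(1-t)\mu+0.4\,t\mu\le\mu/2 .$$

The error matrix $Z_T$ of the whole cycle therefore satisfies

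$$\|Z_T\|\le\|A^{-1}\|\,2^{-T}\|A\|_F\le2^{-T}\sqrt n\,\kappa\le2^{-T/2}. \tag{5.2}$$

A cycle costs $T$ products, and the relative residual is at most $\kappa$ times the relative error. This proves the convergence statement.

One column of a batch costs at most $T$ products. The construction thus needs at most $T^2m(2p+1)$ products, which is (5.1). All other operations are the least squares problems of Section 4. ■

**Corollary 6** *Let the pattern have at most $d$ entries per column, and let products with $A^*$ be allowed. Then the bounds of Theorem 5 also hold under the hypothesis $\|I-B^{-1}A\|\le\rho\le1/(600\sqrt d)$.*

**Proof.** The hypothesis is (R) for the pair $A^*,B^*$. Theorem 5 yields $Z_T=(I-t_TH_TA^*)\cdots(I-t_1H_1A^*)$ with the bound (5.2). Its transpose propagates the residuals of the Richardson steps for (1.1) with the matrices $t_TH_T^*,\dots,t_1H_1^*$, taken in this order. ■

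**Remark.** No starting factorization, definiteness or diagonal dominance is needed. On the other hand, the method does not return factors $L$ and $U$. It factors the sparse normal matrices of (4.4) completely. On the five-point grid, nested dissection [15] does this in $O(n^{3/2})$ operations each, so the work outside the products is $\tilde O(n^{11/6})$.

## 6. Worst Case Examples

We now assume only (E) and allow only products with $A$. Throughout Sections 6.1–6.3, $0<\rho\le1/2$.

### 6.1 Construction

Let positive integers $m_0,\dots,m_{k+1}$ satisfy $3\sum_jm_j\le N$. For $0\le j\le k$ take independent standard Gaussian matrices

$$W_j\in\mathbb R^{m_{j+1}\times m_j},\qquad \Xi_j\in\mathbb R^{m_j\times n}.$$

Denote the rows of $W_j$ by $w_{j,i}^*$. *Level* $j$ is the rectangle of Lemma 1 for $W_j$, reflected in the diagonal when $j$ is odd. Place the levels as a staircase, alternately above and to the right of each other, so that the outputs of level $j-1$ adjoin the inputs of level $j$. The staircase fits into the grid and leaves the last node $n$ unused. We write $s^{(j)}$ for the part of $s$ on level $j$.

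Put $\gamma:=\rho/(4n^2)$. The parameters $K>0$, $\beta\in(0,1]$ and $\sigma\in\{0,\gamma\}$ are chosen later. Define

$$\begin{aligned}(Lz)^{(j)}&:=(D_j-\gamma Q_j)z^{(j)}+(K/\gamma)\,\mathrm{In}_j\mathrm{Out}_{j-1}z^{(j-1)},\\ ((I+E)s)^{(j)}&:=(I+\gamma D_j^{-1}Q_j)\big(s^{(j)}+\sigma D_j^{-1}\mathrm{In}_j\Xi_js\big).\end{aligned}$$

Terms with index $-1$ are omitted. At unused nodes, $Lz$ agrees with $z$ and $(I+E)s$ agrees with $s$. Finally, set

$$U:=\operatorname{diag}(1,\dots,1,\beta),\qquad A:=LU(I+E).$$

Then $L$ and $U$ are five-point factors, and $(LU)^{-1}A=I+E$.

Let $\Xi$ be the matrix obtained by stacking the $\Xi_j$. Let $\mathcal A$ be the event that $\|\Xi\|_F\le n$ and $\sum_j\|W_j\|_F^2\le n^2$. By Markov's inequality it has probability at least $1-1/N$. On $\mathcal A$, Lemma 1 gives

$$\|E\|\le(1+\rho/4)^2-1\le\rho,$$

so (E) holds. By (2.1), $(D_j-\gamma Q_j)^{-1}=(I+\gamma D_j^{-1}Q_j)D_j^{-1}$. Hence, on $\mathcal A$,

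$$\|(D_j-\gamma Q_j)^{-1}\|\le2n,\qquad\|L\|\le4+K/\gamma. \tag{6.1}$$

The identities (2.1) also show what a product reveals. We have

$$u_{j,i}(s):=\mathrm{Tap}_{j,i}(I+E)s=\mathrm{Tap}_{j,i}s+\sigma\,\Xi_js$$

and

$$(As)^{(j)}=D_js^{(j)}+(K/\gamma)\,\mathrm{In}_j\mathrm{Out}_{j-1}s^{(j-1)}+\mathrm{In}_j\,y_j(s),$$

where

$$y_j(s)_i=\sigma(\Xi_js)_i+K\,w_{j-1,i}^*\,u_{j-1,i}(s). \tag{6.2}$$

So $As$ is a fixed function of $s$ and $y_0(s),\dots,y_k(s)$.

We make the usual reductions, cf. [4]. It suffices to treat deterministic methods. If each of them fails on an admissible $A$ with probability at least $0.9$, then by averaging each randomized method fails with that probability on some fixed admissible $A$. Further, a method with fewer than $q$ products may be assumed to ask $q$ orthonormal vectors $s_1,\dots,s_q$ whose span contains its output. We regard it as defined for all sequences of answers.

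### 6.2 The square root bound

Choose

$$q:=2^k,\qquad m_j:=10q(k+1-j)+1,\qquad\sigma:=\gamma,\qquad K:=n^5/\rho,$$

with the largest $k$ for which $15q(k+2)^2\le N$. Then $3\sum_jm_j\le N$ and $q\ge cN/\log^2N$.

The mechanism is as follows. To make $u_{j,i}$ small, a method has to cancel the noise $\Xi_js$, so it must first observe it. In (6.2) this noise is covered by a large unknown function of $u_{j-1,i}$. Removing the cover takes at least two rounds of cancellation on level $j-1$. Thus the delay doubles from level to level.

Put $G_j:=\Xi_j(s_1,\dots,s_q)$. By Lemma 2 b), all $G_j$ and $W_j$ are independent standard Gaussian matrices. Let $R_{j,i}$ and $Y_j$ have the columns $u_{j,i}(s_t)/\sigma$ and $y_j(s_t)/\sigma$. Then $Y_0=G_0$ and

$$R_{j,i}=V_{j,i}+G_j,\qquad e_i^*Y_j=e_i^*G_j+Kw_{j-1,i}^*R_{j-1,i}. \tag{6.3}$$

Here column $t$ of $V_{j,i}$ is $\mathrm{Tap}_{j,i}s_t/\sigma$. It is a function of the columns before $t$ of the *transcript* $(Y_0,\dots,Y_k)$. On $\mathcal A$ we have $\|R_{j,i}\|\le1/\sigma+n$.

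For each $j$, split $\{1,\dots,q\}$ into consecutive intervals $\mathcal I$ of length $2^j$. Let $v_{\mathcal I}$ denote the part of a vector $v\in\mathbb R^q$ on $\mathcal I$. Call the pair $(j,\mathcal I)$ *good* if

$$\|R_{j,i}v\|\ge\|v_{\mathcal I}\|\quad\text{for all } i \text{ and all } v \text{ supported on }\{1,\dots,\max\mathcal I\}. \tag{6.4}$$

**Lemma 7** *With probability $1-o(1)$ as $N\to\infty$, uniformly in $\rho$ and in the method, $\mathcal A$ holds and all pairs $(j,\mathcal I)$ are good.*

**Proof.** Put $\theta:=\rho/(5n^2)$. For $j\ge1$ call $(j,\mathcal I)$ *covered* if

$$\|R_{j-1,i}v\|\ge\theta\|v_{\mathcal I}\|\quad\text{for all } i \text{ and all } v \text{ supported on }\{1,\dots,\max\mathcal I\}. \tag{6.5}$$

Pairs with $j=0$ are covered by convention.

*Step 1: two good halves give a covered pair.* Let $\mathcal I'$ and $\mathcal I''$ be the first and second half of $\mathcal I$. Assume that $\mathcal A$ holds and that both halves are good on level $j-1$. For $R=R_{j-1,i}$ we get $\|v_{\mathcal I''}\|\le\|Rv\|$ and

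$$\|v_{\mathcal I'}\|\le\|R(v-v_{\mathcal I''})\|\le(1+\|R\|)\|Rv\| .$$

Since $2+\|R\|\le1/\theta$, (6.5) follows.

So if $\mathcal A$ holds and some pair is not good, then such a pair with minimal $j$ is covered. It remains to bound the probability that a fixed pair $(j,\mathcal I)$ is covered but not good.

*Step 2: a comparison run.* The kernel of $W_j$ has dimension at least $m_j-m_{j+1}=10q$. Choose, as a measurable function of $W_j$, a matrix $\Omega$ with $10q$ orthonormal columns in this kernel. Let $X$ consist of the columns $\mathcal I$ of $\Omega^*G_j$. Let $G_j^\circ$ be $G_j$ with $\Omega X$ subtracted from the columns $\mathcal I$. Then $X$ is standard Gaussian. It is independent of the collection formed by $G_j^\circ$, the other $G_h$, and all $W_h$.

The *comparison run* is generated by (6.3) with $G_j^\circ$ in place of $G_j$. It does not depend on $X$. Denote its matrices $V_{j,i}$ by $V^\circ_{j,i}$.

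We claim that (6.4) holds for $V_{j,i}^\circ+G_j$ with high probability. Let $\Pi$ be the orthogonal projector in $\mathbb R^{10q}$ whose kernel is spanned by the columns before $\mathcal I$ of $\Omega^*(V^\circ_{j,i}+G_j)$ and the columns $\mathcal I$ of $\Omega^*V^\circ_{j,i}$. It has rank at least $9q$ and is independent of $X$. For $v$ as in (6.4),

$$\Pi\,\Omega^*(V_{j,i}^\circ+G_j)v=\Pi Xv_{\mathcal I}.$$

Lemma 2 a) with $\tau=\sqrt q$ gives $\sigma_{\min}(\Pi X)\ge\sqrt q\ge1$, except with probability $e^{-q/2}$. So the claim holds for all $i$, except with probability $Ne^{-q/2}$.

If $j=0$, then $\mathcal I$ is a single time, and $V_{0,i}=V_{0,i}^\circ$ up to and including that time. This settles the case $j=0$.

*Step 3: on a covered pair the two runs can be coupled.* Let $j\ge1$. Condition on all $G_h$, and on all $W_h$ except $W_{j-1}$. Before $\mathcal I$ the two transcripts have the same law, so we may let them coincide there.

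Suppose that they coincide before a time $t\in\mathcal I$. For $h\ne j$, column $t$ of $Y_h$ is then determined and is the same in both runs. For $h=j+1$ this uses $W_j\Omega=0$. The first $t$ columns of each $R_{j-1,i}$ are also determined and the same in both runs.

Fix $i$. Let $v$ minimize $\|R_{j-1,i}v\|$ among the vectors supported on $\{1,\dots,t\}$ with $v_t=1$. Then $R_{j-1,i}v$ is orthogonal to the earlier columns of $R_{j-1,i}$. These are the only directions in which $w_{j-1,i}$ has been observed. By Lemma 2 b), the conditional law of $e_i^*Y_jv$ is normal with standard deviation $K\|R_{j-1,i}v\|$. Its mean is $e_i^*G_jv$ in the true run and $e_i^*G_j^\circ v$ in the comparison run. This quantity differs from the new entry $(Y_j)_{it}$ by a function of the common past, and different rows are conditionally independent.

Suppose that (6.5) holds for the vectors supported on $\{1,\dots,t\}$. This is a property of the common past. The total variation distance between the two laws of the new entry is then at most

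$$\frac{|e_i^*\Omega Xv_{\mathcal I}|}{K\|R_{j-1,i}v\|}\le\frac{\|e_i^*\Omega X\|}{K\theta}.$$

Couple the new columns maximally at each $t$ while the transcripts agree, and independently afterwards. Both conditional laws are preserved, so the bound of Step 2 remains valid. We have $\mathbb E\|e_i^*\Omega X\|\le\sqrt q$, $K\theta=n^3/5$ and $q,m_j\le\sqrt n$. Hence the probability that the pair is covered and the transcripts differ by time $\max\mathcal I$ is at most

$$\frac{q\,m_j\sqrt q}{K\theta}\le5n^{-7/4}.$$

If they do not differ, then $R_{j,i}=V^\circ_{j,i}+G_j$ up to that time.

So a given pair is covered but not good with probability at most $Ne^{-q/2}+5n^{-7/4}$. There are fewer than $2q\le2N$ pairs, and the lemma follows. ■

**Theorem 8** *There are absolute constants $c,C,N_0>0$ with the following property. Let $N\ge N_0$, $n=N^2$ and $0<\rho\le1/2$. For every method with at most $c\sqrt n/\log^2n$ products there are a matrix $A$ and five-point factors $L,U$ such that*

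$$\|I-(LU)^{-1}A\|\le\rho,\qquad \|A\|,\ \|A^{-1}\|\le(n/\rho)^{C\log n},$$

*and the output $x$ for $b=e_n$ satisfies $\|Ax-b\|>\frac12\|b\|$ with probability at least $0.9$.*

**Proof.** We work on the event of Lemma 7. The matrix $L$ is block bidiagonal, so (6.1) gives

$$\|L^{-1}\|\le\Gamma:=(4nK/\gamma)^{k+1}.$$

Choose $\beta:=\sigma/(2\Gamma)$. Since $k=O(\log n)$, the bounds on $\|A\|$ and $\|A^{-1}\|$ follow.

The pair $(k,\{1,\dots,q\})$ is good, and $x$ lies in the span of the orthonormal vectors $s_t$. Therefore

$$\|u_{k,1}(x)\|\ge\sigma\|x\|. \tag{6.6}$$

Suppose that $\|Ax-e_n\|\le1/2$. The last component of $Ax$ is $\beta x_n$, so $\|x\|\ge1/(2\beta)$. By (6.6), $\|u_{k,1}(x)\|\ge\Gamma$.

On the other hand, node $n$ is unused and $L^{-1}e_n=e_n$. Hence

$$u_{k,1}(x)=\mathrm{Tap}_{k,1}U^{-1}L^{-1}Ax=\mathrm{Tap}_{k,1}L^{-1}(Ax-e_n).$$

This vector has norm at most $\Gamma/2$, a contradiction. ■

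### 6.3 Polynomial condition numbers

The matrices of Theorem 8 may have a superpolynomial condition number. A smaller power of $n$ remains necessary without this feature.

**Theorem 9** *There are absolute constants $c,C,N_0>0$ with the following property. Let $N\ge N_0$, $n=N^2$ and $0<\rho\le1/2$. There is a unit vector $b$ such that, for every method with at most $cn^{1/6}$ products, some $A$ satisfies (E) with five-point factors and $\|A\|,\|A^{-1}\|\le(n/\rho)^C$, while $\|Ax-b\|\ge(\rho/n)^C$ with probability at least $0.9$.*

**Proof.** In Section 6.1 take

$$k=q,\qquad m_j=m:=400q^2,\qquad \sigma=0,\qquad \beta=1,\qquad K=m^{-1/2},$$

with the largest $q$ for which $3(q+2)m\le N$. Then $q$ is of order $n^{1/6}$.

By (2.1), $\mathrm{Out}_j(D_j-\gamma Q_j)^{-1}\mathrm{In}_j=\gamma W_j$. Hence, on $\mathcal A$, the block $(j,h)$ of $L^{-1}$ with $j>h$ has norm at most

$$(2n)^2\gamma^{-1}\|(KW_{j-1})\cdots(KW_{h+1})\| .$$

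Each of these products has expected squared Frobenius norm $m$. So they all have norm at most $n$, except with probability $1/n$. This gives the bounds on $\|A\|$ and $\|A^{-1}\|$.

Let $b:=\mathrm{In}_0e_1$, $z_0:=e_1$ and $z_{j+1}:=-KW_jz_j$. Forward substitution shows that $\mathrm{Tap}_{j,i}A^{-1}b=z_j$ for all $i$. Note that $\mathbb E\|z_j\|^2=1$. Let $\Pi_{j,i}$ be the orthogonal projector onto the span of $\mathrm{Tap}_{j,i}s_1,\dots,\mathrm{Tap}_{j,i}s_j$, and put

$$a_j:=\frac1m\sum_i\mathbb E\|\Pi_{j,i}z_j\|^2,\qquad a_0=0 .$$

Condition on the first $j$ answers and on all $W_h$ with $h\ne j$. This fixes $z_j$ and all $\Pi_{j+1,i}$. By (6.2) and Lemma 2 b), $z_{j+1}=\bar z+\zeta$, where $\bar z$ is fixed and $\zeta$ has independent centred entries of variance $\|(I-\Pi_{j,i})z_j\|^2/m$. Taking full expectations,

$$\mathbb E\|\bar z\|^2=1-\mathbb E\|\zeta\|^2=a_j .$$

Each $\Pi_{j+1,i}$ has rank at most $q$. Therefore $a_{j+1}\le a_j+q/m$, and $a_q\le1/400$.

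By Markov's inequality, $\sum_i\|\Pi_{q,i}z_q\|^2\le m/4$ except with probability $0.01$. The variance of $\|z_q\|^2$ is $(1+2/m)^q-1\le0.01$, so $\|z_q\|^2\ge1/2$ except with probability $0.04$. Since $\mathrm{Tap}_{q,i}x$ lies in the range of $\Pi_{q,i}$, we obtain

$$\|x-A^{-1}b\|^2\ge\sum_i\|(I-\Pi_{q,i})z_q\|^2\ge m/4\ge1 .$$

Thus $\|Ax-b\|\ge1/\|A^{-1}\|$. ■

### 6.4 Sharpness

For completeness we check that the exponent in Theorem 8 is the right one. The argument balances the number of test vectors against the size of a finite family, in the spirit of [7]. It uses exhaustive search and is not a practical algorithm.

**Proposition 10** *Let $n\ge2$ and $\|A\|,\|A^{-1}\|\le\kappa$. Assume $\|I-B^{-1}A\|\le1/4$ for some $B\in SP$. Then there is a method with $O(\sqrt{dn}\,\log^{3/2}(n\kappa)+\log(1/\varepsilon))$ products that attains relative residual $\varepsilon$ with probability at least $0.9$.*

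**Proof.** We have $\|B\|\le4\kappa/3$ and $\|B^{-1}\|\le5\kappa/4$. Rounding the entries of $B$ to multiples of $1/(20n\kappa)$ gives a matrix $B'$ with $\|I-B'^{-1}A\|\le1/2$. It lies in a known finite set $\mathcal F$ of nonsingular matrices with $\log|\mathcal F|=O(dn\log(n\kappa))$. Put $m:=\lceil2\sqrt{\log_2|\mathcal F|}\,\rceil$. If $2m+1>n$, we read off $A$ directly.

Otherwise draw a standard Gaussian $G\in\mathbb R^{n\times m}$ and start from $Z=I$. In each of $T$ steps, compute $AZG$ and replace $Z$ by $(I-M^{-1}A)Z$, where $M\in\mathcal F$ minimizes the new value of $\|ZG\|_F$. At the end, $\|ZG\|_F\le2^{-T}\|G\|_F$.

For each fixed one of the $|\mathcal F|^T$ possible products $Z$, the number $\|ZG\|_F^2$ is at least $\sigma_m(Z)^2$ times a $\chi^2$ variable with $m^2$ degrees of freedom. We use the bound $\Pr(\chi_f^2\le\eta f)\le(e\eta)^{f/2}$ with $\eta=2^{-T}/e$. Except with probability $|\mathcal F|^{-T}$, all these products satisfy

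$$\|ZG\|_F^2\ge\sigma_m(Z)^2\,m^2\,2^{-T}/e .$$

Also $\|G\|_F^2\le100nm$ with probability at least $0.99$. The computed $Z$ then has $\sigma_m(Z)\le17\sqrt n\,2^{-T/2}$.

Draw a new standard Gaussian $G'\in\mathbb R^{n\times(2m+1)}$, and compute $ZG'$ and $AZG'$. Let $\Pi$ be the orthogonal projector onto the range of $ZG'$. By [16, Theorem 10.5],

$$\mathbb E\|(I-\Pi)Z\|_F\le\Big(2\sum_{j>m}\sigma_j(Z)^2\Big)^{1/2}.$$

So $\|(I-\Pi)Z\|\le500\,n\,2^{-T/2}$ with conditional probability at least $0.95$.

Let a cycle consist of the $T$ Richardson steps, followed by minimization of the residual over corrections in the range of $ZG'$. It reduces the error by the factor $\kappa^2\|(I-\Pi)Z\|$. This is at most $2^{-T/4}$ for a suitable $T=O(\log(n\kappa))$. The construction costs $O(Tm)$ products, and each cycle costs $O(T)$. ■

## 7. Conclusion

Whether secant pairs can exploit an unknown incomplete factorization depends on the side on which it is accurate. Take the five-point grid, $\rho=1/n$, and $\|A\|,\|A^{-1}\|\le n^{O(\log n)}$. If the factorization contracts residuals, polylogarithmically many products solve the system to fixed accuracy. If it contracts errors, the worst case requires $\sqrt n$ products up to logarithmic factors, whatever update rule is used. Products with the transpose remove this obstacle.

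All results concern exact arithmetic, and no numerical tests have been made. We do not know whether the exponent $1/3$ in Theorem 5 is optimal for constant $\rho$. It is also open whether (4.4) can be replaced by solves with incomplete factors alone, and whether Theorem 8 holds for polynomial condition numbers.
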